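# A Sharp Worst-Case Rate for Weighted Sample Approximation of Robust Decision Models with a General Utility Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Bansal and Mehrotra maximize worst-case expected utility over a set of increasing utility functions given by boundary and auxiliary conditions. They solve a sample average approximation (SAA) of the Lagrangian dual and prove exponential convergence under a Slater condition, regularity assumptions and uniqueness of the optimum. We determine the best worst-case accuracy of their approximating program when its $N$ points and their weights may be chosen. Suppose that the auxiliary functions are integrable and span, with the constants, a space of dimension at most $d+1$, where $d\ge2$. For every nonempty utility set we obtain the deterministic error $O(N^{-1/2-1/(d+1)})$, simultaneously for all decision problems and without a constraint qualification. The constant depends only on $d$ and on a depth of the utility set, which is always positive. Conversely, for every $N$ there is a utility set, with depth bounded below in terms of $d$, on which no deterministic or random choice of $N$ weighted points, made before the decision problem is known, achieves a smaller order. For the original SAA we give an explicit exponential bound that needs only the Slater condition and bounded densities and auxiliary functions.

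**Key Words:** Preference Robust Optimization, Sample Average Approximation, Discrepancy, Zonoid, Minimax Rate

## 1 Introduction

When elicitation does not identify the utility function of a decision maker, one can hedge over the set $\mathfrak U$ of all utilities consistent with the available information. This leads to the model

$$y^*:=\sup_{x\in\mathcal X}\ \min_{u\in\mathfrak U}\ \mathbb E[u(\xi(x))],\tag{RVM}$$

in which each outcome $\xi(x)$ has finite support in $\Theta=[\theta_1,\theta_2]$. Hu, Bansal and Mehrotra (2015), cited below as HBM, allow general increasing utilities. Their set $\mathfrak U$ is given by bounds on the increments of $u$ and by $M$ integral inequalities. They dualize the inner problem, replace its integrals by averages over $N$ random points of $\Theta$, and obtain a mixed-integer program.

Their main convergence result, Theorem 5.3, bounds the probability of an $\epsilon$-error by $\alpha e^{-\beta N}$ with unspecified constants. It assumes a Slater point, Lipschitz boundary functions, bounded auxiliary functions, a compact $\mathcal X$, continuous outcomes and a unique optimal pair of decision and multipliers. The error of this SAA can be of order $N^{-1/2}$, and without a Slater point it can fail to converge (Remark 4.7). Since the program grows with $N$, it matters how much accuracy $N$ points can deliver.

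Let $d\ge2$ be an integer such that the auxiliary functions and the constants span a space of dimension at most $d+1$. The choice $d=\max\{M,2\}$ is always allowed. Put

$$r:=\frac12+\frac1{d+1}.$$

We prove three results.

(i) For every nonempty $\mathfrak U$ with integrable auxiliary functions, there are $N$ weighted points for which the program of HBM has error $O(N^{-r})$ for all $\mathcal X$ and $\xi$ (Theorem 4.1). None of the six assumptions above is needed, and there is no failure probability. Accuracy $\epsilon$ therefore takes $O(\epsilon^{-2(d+1)/(d+3)})$ points instead of order $\epsilon^{-2}$. For $d=2$ this is $O(\epsilon^{-6/5})$.

(ii) Under the Slater and boundedness assumptions alone, the original SAA satisfies an explicit exponential bound that is independent of $\mathcal X$, $\xi$ and the number of scenarios. With the same probability, the sample contains a reweighted subsample of the size in (i) that has comparable accuracy (Theorem 4.6).

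(iii) The order $N^{-r}$ is optimal in the worst case for every $d\ge2$, among all deterministic or random choices of weighted points that depend only on the utility set (Theorem 5.1). The hard utility set depends on $N$, but it satisfies the assumptions of HBM on $\mathfrak U$ with constants that do not.

### 1.1 Literature Review on Discretization and Zonoid Approximation

Model (RVM) is due to Armbruster and Delage (2015) and Hu and Mehrotra (2015). Sets of measures given by bounds and moments, and the SAA of their duals, appear in Shapiro and Ahmed (2004). The closest later work is that of Guo, Xu and Zhang (2024), extended to several attributes by Wu et al. (2023). These authors use piecewise linear utilities and bound the error in terms of the mesh. They work with Lipschitz utilities and, unless the constraints are aligned with the grid, a Slater condition. We allow arbitrary integrable auxiliary functions and discontinuous utilities. For auxiliary functions of bounded variation, our argument also gives the rate $1/N$ without a Slater condition (Remark 4.5). Nguyen, Westerhout and Guo (2026) derive rates at the scale $N^{-1/2}$ for SAA with discontinuous objectives. Result (ii) uses standard empirical process tools of a similar kind, and our main contributions are (i) and (iii).

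The proof of (i) builds on the approximation of zonoids by zonotopes. In $\mathbb R^{d+1}$ the optimal error with $N$ segments has order $N^{-1/2-3/(2d)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman (1989), and the upper bound to Matoušek (1996) and Siegel (2023). We take from the last two papers the multiscale nets and the repeated partial coloring of light atoms. Their theorem handles one fixed lottery, treated as an extra coordinate. We need all lotteries at once, and these form an infinite-dimensional family. For this we color consecutive blocks of atoms and control halfspace sums over every prefix of a block. Prefix halfplanes in the plane are also considered by Smirnov (2026). Result (iii) shows that our exponent must be smaller than the zonoid exponent. Its volume argument is in the spirit of Lovász, Spencer and Vesztergombi (1986). The Slater condition is removed by a form of facial reduction (Borwein and Wolkowicz 1981).

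### 1.2 Organization of this paper

Section 2 defines the utility set and its depth. Section 3 describes the dual problem and its weighted approximation. Section 4 proves the upper bounds, Section 5 proves the lower bound, and Section 6 concludes. The appendices state the known results that we use and contain three technical proofs.

Throughout, $C$, $c$ and $N_0$ denote positive constants that depend only on $d$ and may change from line to line. We write $[a]_\pm=\max\{\pm a,0\}$, and $|\cdot|$ is the Euclidean norm.

## 2 Utility Set: Assumptions and Properties

We identify an increasing right-continuous function on $\Theta$ with its Stieltjes measure. Let $G_1\le G_2$ be finite positive measures on $\Theta$, and let $\varphi^1,\dots,\varphi^M$ be real-valued $G_2$-integrable functions. The utility set of HBM is

$$\mathfrak U=\Big\{u:\ G_1\le u\le G_2,\quad u(\Theta)=1,\quad \int\varphi^i\,du\le c_i,\ i=1,\dots,M\Big\}.\tag{2.1}$$

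Our standing assumptions are that $\mathfrak U\neq\emptyset$ and that $\dim\operatorname{span}\{1,\varphi^1,\dots,\varphi^M\}\le d+1$ with $d\ge2$.

Let $\mathcal F$ be the set of functions $f(t)=\Pr\{\xi\ge t\}$, where $\xi$ has finite support in $\Theta$. These are the nonincreasing left-continuous step functions into $[0,1]$ with $f(\theta_1)=1$. Since $\mathbb E[u(\xi)]=\int f\,du$, the worst-case expected utility is

$$V(f):=\min_{u\in\mathfrak U}\int f\,du\in[0,1].$$

If $f_x\in\mathcal F$ corresponds to $\xi(x)$, then $y^*=\sup_xV(f_x)$.

The following proposition, proved in Appendix B, takes the place of the Slater condition.

**Proposition 2.1** *There are positive measures $G,\nu$ with $G_1\le G\le G+\nu\le G_2$, and a number $\gamma\in(0,1/2]$, such that*

1. *every $u\in\mathfrak U$ satisfies $G\le u\le G+\nu$;*
2. *some $\hat u\in\mathfrak U$ satisfies $G+\gamma\nu\le\hat u\le G+(1-\gamma)\nu$.*

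We call any such $\gamma$ a *depth* of $\mathfrak U$. The auxiliary inequalities may be tight at $\hat u$, so equality constraints are covered.

## 3 Lagrangian Dual Problem and its Weighted Sample Approximation

For $\lambda\in\Lambda:=\mathbb R\times\mathbb R_+^M$, let

$$\ell_\lambda:=\lambda_0+\sum_{i=1}^M\lambda_i\varphi^i,\qquad h(\lambda):=-\lambda_0-\sum_{i=1}^Mc_i\lambda_i.$$

For finite positive measures $G,\nu$ that integrate the $\varphi^i$, define

$$\psi_{G,\nu}(f,\lambda):=\min_{0\le w\le1}\int(f+\ell_\lambda)\,d(G+w\nu)+h(\lambda)=\int(f+\ell_\lambda)\,dG-\int[f+\ell_\lambda]_-\,d\nu+h(\lambda).\tag{3.1}$$

The set $\{0\le w\le 1\}$ is weak\* compact in $L^\infty(\nu)$, and the Lagrangian is affine and continuous in each argument. By the minimax theorem of Sion (1958),

$$V(f)=\sup_{\lambda\in\Lambda}\psi_{G,\nu}(f,\lambda),\tag{3.2}$$

both for $(G,\nu)=(G_1,G_2-G_1)$ and for the pair in Proposition 2.1.

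An *$N$-point rule* $Q$ consists of at most $N$ nodes $t_j\in\Theta$ with weights $0\le a_j\le b_j$. It replaces the inner problem by the linear program

$$V_Q(f):=\min\Big\{\sum_jf(t_j)q_j:\ a_j\le q_j\le b_j,\ \ \sum_jq_j=1,\ \ \sum_j\varphi^i(t_j)q_j\le c_i\ \ \forall i\Big\},\tag{3.3}$$

whose value is $+\infty$ if it is infeasible. By the same minimax argument, $V_Q(f)=\sup_{\lambda\in\Lambda}\psi_Q(f,\lambda)$, where

$$\psi_Q(f,\lambda):=\sum_j\Big(a_j[(f+\ell_\lambda)(t_j)]_+-b_j[(f+\ell_\lambda)(t_j)]_-\Big)+h(\lambda).$$

This is (3.1) for $G=\sum_ja_j\delta_{t_j}$ and $\nu=\sum_j(b_j-a_j)\delta_{t_j}$.

The approximate optimal value $y_Q:=\sup_xV_Q(f_x)$ is computed by the program in Theorem 4.2 of HBM, with new objective coefficients. Let $\xi(x)$ take the value $\xi_k(x)$ with probability $p_k$, $k=1,\dots,K$. Merge equal nodes, order them as $t_1>\dots>t_N$, and put $t_{N+1}=\theta_1$. The program is

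$$\begin{aligned}
\max\ \ &\sum_j(a_js_j^1-b_js_j^2)+h(\lambda)\\
\text{s.t.}\ \ &\xi_k(x)+\sum_j(t_j-t_{j+1})v_{kj}\ge t_1,\qquad v_{k1}\ge\dots\ge v_{kN}&&\forall k,\\
&s_j^1-s_j^2\le\sum_kp_k(1-v_{kj})+\ell_\lambda(t_j)&&\forall j,\\
&v\in\{0,1\}^{K\times N},\quad s^1,s^2\ge0,\quad\lambda\in\Lambda,\quad x\in\mathcal X.
\end{aligned}\tag{3.4}$$

Indeed, the smallest feasible $v$ is $v_{kj}=\mathbf 1\{\xi_k(x)<t_j\}$, and maximizing over $s^1,s^2$ then gives $\psi_Q(f_x,\lambda)$.

We measure the quality of a rule by

$$e(Q):=\sup_{f\in\mathcal F}|V_Q(f)-V(f)|.$$

For every decision problem $(\mathcal X,\xi)$ we have $|y_Q-y^*|\le e(Q)$. Moreover, every $\delta$-optimal decision of (3.4) is $(\delta+2e(Q))$-optimal for (RVM). The next lemma bounds $e(Q)$ without confining the multipliers to a compact set.

**Lemma 3.1** *Suppose that $\sup_{\lambda\in\Lambda}\psi(f,\lambda)=V(f)$ for all $f\in\mathcal F$. If $\kappa\in[0,1]$, $A\ge1$ and $|\psi_Q-\psi|\le\kappa(A-\psi)$ on $\mathcal F\times\Lambda$, then $e(Q)\le\kappa A$.*

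*Proof:* The hypothesis says that

$$(1+\kappa)\psi-\kappa A\le\psi_Q\le(1-\kappa)\psi+\kappa A.\tag{3.5}$$

Take the supremum over $\lambda$ and use $V(f)\ge0$. $\square$

## 4 Rates of Convergence for the Approximated Problem

We now state the main result.

**Theorem 4.1** *Under the standing assumptions, let $\gamma$ be a depth of $\mathfrak U$. There is a constant $C_d$, depending only on $d$, such that whenever $N^r\ge C_d/\gamma$, some $N$-point rule $Q$ satisfies*

$$e(Q)\le\frac{C_d}{\gamma}\,N^{-\frac12-\frac1{d+1}}.$$

The proof rests on three lemmas. The first removes a quarter of an ordered block of points, and is proved in Appendix C.

**Lemma 4.2** *Let $m\ge32$ be a power of $2^d$. Let $z_1,\dots,z_m\in\mathbb R^{d+1}$ satisfy $|z_j|\le1$, and let $\mu_1,\dots,\mu_m\in\mathbb R$. There is $y\in[-1,1]^m$, with $\sum_jy_j\mu_j=0$ and with at least $m/4$ coordinates equal to $-1$, such that for all $\beta\in\mathbb R^{d+1}$ and all $J\le m$,*

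$$\Big|\sum_{j=1}^my_j[\beta\cdot z_j]_+\Big|\le C|\beta|\,m^{\frac12-\frac3{2d}},\tag{4.1}$$

$$\Big|\sum_{j=1}^Jy_jz_j\mathbf 1\{\beta\cdot z_j>0\}\Big|\le C\,m^{\frac12-\frac1{2d}}.\tag{4.2}$$

The second lemma is a zonoid approximation in which the direction moves monotonically with $t$.

**Lemma 4.3** *Let $\mu$ be a probability measure on $\Theta$, let $z:\Theta\to\mathbb R^{d+1}$ be measurable with $|z|\le1$, and let $0\ne\alpha\in\mathbb R^{d+1}$. For $N\ge N_0$ there is a probability measure $\mu'$, supported on at most $N$ points of any prescribed set of full $\mu$-measure, such that*

$$\Big|\int\big[(\beta+f(t)\alpha)\cdot z(t)\big]_+\,d(\mu-\mu')(t)\Big|\le C(|\alpha|+|\beta|)N^{-r}\qquad\forall f\in\mathcal F,\ \beta\in\mathbb R^{d+1}.\tag{4.3}$$

*Proof:* Apply Lemma A.1 with $H(t,s)=[s]_+$, with $\chi_0=\alpha\cdot z/|\alpha|$, and with the coordinates of $z$ as the other $\chi_i$. By homogeneity, some empirical measure on sufficiently many points of the prescribed set satisfies (4.3). We may therefore assume that $\mu$ has finite support.

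Suppose that $\mu$ has $n>N_0$ atoms. Let $m$ be the smallest power of $2^d$ with $m\ge n^{d/(d+1)}$. For $N_0$ large, $32\le m\le n/2$. At least $n/2$ atoms have mass at most $2/n$. List them in increasing order, and form from them $\lfloor n/(2m)\rfloor\ge n/(4m)$ disjoint blocks of $m$ consecutive atoms.

In a block with atoms $t_1<\dots<t_m$ and masses $\mu_j$, apply Lemma 4.2 to $z_j=(n/2)\mu_jz(t_j)$, and replace $\mu_j$ by $(1+y_j)\mu_j$. Doing this in every block gives a probability measure with at most $15n/16$ atoms.

Fix $f$ and $\beta$, and write $f_j=f(t_j)$, so that $f_1\ge\dots\ge f_m$. The block changes the integral in (4.3) by $2/n$ times

$$\sum_jy_j[(\beta+f_j\alpha)\cdot z_j]_+=\sum_jy_j[(\beta+f_m\alpha)\cdot z_j]_++\int_{f_m}^{f_1}\alpha\cdot\sum_{j:\,f_j>s}y_jz_j\mathbf 1\{(\beta+s\alpha)\cdot z_j>0\}\,ds.$$

The set $\{j:f_j>s\}$ is a prefix of the block. By (4.1) and (4.2), the absolute value of this expression is at most

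$$C(|\alpha|+|\beta|)\,m^{\frac12-\frac1{2d}}\big(m^{-1/d}+f_1-f_m\big).$$

There are at most $n/m\le m^{1/d}$ blocks. Since $f$ is monotone, the drops $f_1-f_m$ of the blocks add up to at most one. The total change is thus at most

$$C(|\alpha|+|\beta|)\,n^{-1}m^{\frac12-\frac1{2d}}\le C(|\alpha|+|\beta|)\,n^{-r}.$$

Repeat this step until at most $N$ atoms remain. Read backwards, the support sizes at which a step is made exceed $N,\ (16/15)N,\ (16/15)^2N,\dots$. Summing the geometric series gives (4.3). $\square$

The third lemma transfers this estimate to the dual function. A change of density lets us treat unbounded auxiliary functions.

**Lemma 4.4** *Let $G,\nu$ be finite positive measures that integrate the $\varphi^i$. For $N\ge N_0$ there is an $N$-point rule $Q$, with nodes in any prescribed set of full $(G+\nu)$-measure, such that on $\mathcal F\times\Lambda$,*

$$|\psi_Q-\psi_{G,\nu}|\le CN^{-r}\Big(G(\Theta)+\nu(\Theta)+\int|\ell_\lambda|\,d\nu\Big).$$

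*Proof:* We replace $G$ and $\nu$ by measures $G'$ and $\nu'$, each supported on at most $N/2$ points. The rule has weights $a_j=G'(\{t_j\})$ and $b_j=a_j+\nu'(\{t_j\})$. A zero measure is left unchanged.

Let $n=\lfloor N/(2d+2)\rfloor$. Write $G$ as a sum of $n$ measures of equal mass carried by consecutive closed intervals, splitting atoms at common endpoints if necessary. By Theorem A.2, each piece can be replaced by at most $d+1$ atoms in its interval without changing the integrals of $1,\varphi^1,\dots,\varphi^M$. Let $G'$ be the sum of the new pieces. Then $\int\ell_\lambda\,d(G-G')=0$. Summing oscillations over the intervals gives

$$\Big|\int F\,d(G-G')\Big|\le\frac{G(\Theta)}n\operatorname{Var}(F)\tag{4.4}$$

for every function $F$ of finite total variation $\operatorname{Var}(F)$. For $F=f$ this is at most $CG(\Theta)N^{-r}$.

Next, take an Auerbach basis $e=(e_1,\dots,e_k)$, $k\le d+1$, of the span of $1,\varphi^1,\dots,\varphi^M$ in $L^1(\nu)$. This means that $\int|e_i|\,d\nu=1$, and that each $\ell$ in the span equals $\beta\cdot e$ almost everywhere with $|\beta_i|\le\int|\ell|\,d\nu$. After one null set is removed, these identities hold pointwise for $1,\varphi^1,\dots,\varphi^M$, and hence for all $\ell$. In particular, $1=\alpha\cdot e$ with $|\alpha_i|\le\nu(\Theta)$, so that $\omega:=\sum_i|e_i|>0$.

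Let $\mu=\omega\nu/k$, which is a probability measure. Let $z=-e/\omega$, and pad vectors with zeros to length $d+1$. If $\ell_\lambda=\beta\cdot e$, then

$$\int[f+\ell_\lambda]_-\,d\nu=k\int[(\beta+f\alpha)\cdot z]_+\,d\mu.$$

Take $\mu'$ from Lemma 4.3 with $\lfloor N/2\rfloor$ points, and set $\nu'=k\mu'/\omega$. The same identity holds for $\nu'$ and $\mu'$, so (4.3) and (3.1) complete the proof. $\square$

*Proof:* (Theorem 4.1) Let $G$, $\nu$ and $\hat u=G+\hat w\nu$ be as in Proposition 2.1, with $\gamma\le\hat w\le1-\gamma$. Put $\psi=\psi_{G,\nu}$. Since $\hat u\in\mathfrak U$,

$$1\ge\int(f+\ell_\lambda)\,d\hat u+h(\lambda)=\psi+\int\Big(\hat w[f+\ell_\lambda]_++(1-\hat w)[f+\ell_\lambda]_-\Big)d\nu\ge\psi+\gamma\int|f+\ell_\lambda|\,d\nu.$$

Also $G(\Theta)\le1$ and $\gamma\nu(\Theta)\le1$. Hence $\gamma\int|\ell_\lambda|\,d\nu\le2-\psi$, and

$$\gamma\Big(G(\Theta)+\nu(\Theta)+\int|\ell_\lambda|\,d\nu\Big)\le4-\psi.$$

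The rule of Lemma 4.4 therefore satisfies $|\psi_Q-\psi|\le\kappa(4-\psi)$ with $\kappa=CN^{-r}/\gamma$. Take $C_d=\max\{4C,N_0^r\}$. Then $N\ge N_0$ and $\kappa\le1$, and Lemma 3.1 applies. $\square$

**Remark 4.5** If all $\varphi^i$ have bounded variation, as power moments do, a simpler rule is better. Discretize $\nu$ in the same way as $G$, avoiding the null set removed in Lemma 4.4. Apply (4.4) to $F=[f+\beta\cdot e]_-$, whose variation is at most $1+\sum_i\operatorname{Var}(e_i)\int|\ell_\lambda|\,d\nu$. The proof above then gives $e(Q)=O(1/N)$ without a constraint qualification, with a constant that also depends on these variations.

### 4.1 Exponential Rate under Random Sampling

For uniform random sampling we use two assumptions. They follow from (A1) and (A5) of HBM, respectively, after the auxiliary inequalities are rescaled.

**(S)** $G_1(\Theta)<1<G_2(\Theta)$, and some $\hat u\in\mathfrak U$ satisfies all auxiliary inequalities strictly.

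**(B)** $G_1,G_2$ have densities $0\le g_1\le g_2\le\rho/(\theta_2-\theta_1)$, and $|\varphi^i|\le1$ for all $i$.

Let

$$\sigma:=\min\Big\{1-G_1(\Theta),\ \ G_2(\Theta)-1,\ \ \tfrac12\min_i\Big(c_i-\int\varphi^i\,d\hat u\Big)\Big\}\in(0,1].$$

For independent uniform points $\zeta_1,\dots,\zeta_L$ of $\Theta$, let $Q_L$ be the rule with these nodes and with weights $a_j=(\theta_2-\theta_1)g_1(\zeta_j)/L$ and $b_j=(\theta_2-\theta_1)g_2(\zeta_j)/L$. This is the SAA (4.9) of HBM, with the factor $\theta_2-\theta_1$ inserted to make the averages unbiased. Write $\psi_0=\psi_{G_1,G_2-G_1}$.

**Theorem 4.6** *Assume (S) and (B), and let $96(\rho/\sigma)\sqrt{\ln(2M+2)/L}\le\epsilon\le1$. With probability at least*

$$1-\exp\Big(-\frac{L\sigma^2\epsilon^2}{72\rho^2}\Big),$$

*both of the following hold.*

1. *$e(Q_L)\le\epsilon$. In every decision problem, each maximizer $(x,\lambda)$ of $\psi_{Q_L}(f_x,\lambda)$ satisfies $\psi_0(f_x,\lambda)\ge y^*-3\epsilon$.*
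2. *Whenever $N^r\ge C\rho/(\sigma\epsilon)$, some $N$-point rule $Q$ with nodes among the $\zeta_j$ has $e(Q)\le2\epsilon$.*

*Proof:* Choose measures $G_1\le u^-\le\hat u\le u^+\le G_2$ with $u^\pm(\Theta)=1\pm\sigma$. Both satisfy $\int\varphi^i\,du^\pm\le c_i-\sigma$. In (3.1), use $u^-$ if $\lambda_0\ge0$ and $u^+$ otherwise. This gives $\psi_0\le1+\sigma-\sigma\|\lambda\|_1$, and so

$$\sigma(1+\|\lambda\|_1)\le3-\psi_0.\tag{4.5}$$

Apply Lemma A.1 with $\chi_0=1$, with the $M+1$ functions $1,\varphi^1,\dots,\varphi^M$, and with

$$H(t,s)=(\theta_2-\theta_1)\big(g_1(t)[s]_+-g_2(t)[s]_-\big).$$

By homogeneity, $|\psi_{Q_L}-\psi_0|\le Z(1+\|\lambda\|_1)$. The condition on $\epsilon$ gives $\mathbb EZ\le\sigma\epsilon/6$. Thus $Z\le\sigma\epsilon/3$ with the stated probability.

On this event, (4.5) lets us apply Lemma 3.1 with $\kappa=\epsilon/3$ and $A=3$, which gives $e(Q_L)\le\epsilon$. At a maximizer, (3.5) gives $(1-\kappa)\psi_0\ge y^*-2\epsilon$. Since $\kappa\le1/3$ and $y^*\ge0$, it follows that $\psi_0\ge y^*-3\epsilon$.

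For the second claim, apply Lemma 4.4 to the two discrete measures that define $Q_L$. Their total mass is at most $\rho$. Hence

$$|\psi_Q-\psi_{Q_L}|\le C\rho N^{-r}(1+\|\lambda\|_1)\le\frac{\sigma\epsilon}3(1+\|\lambda\|_1),$$

provided that the constant in the statement is large enough. As $\rho/(\sigma\epsilon)\ge1$, this also ensures $N\ge N_0$. Now use Lemma 3.1 with $\kappa=2\epsilon/3$. $\square$

**Remark 4.7** Uniform sampling alone cannot give Theorem 4.1. Let $\Theta=[0,1]$, $g_1=0$, $g_2=2$, $M=0$ and $f=\mathbf 1\{t\le3/4\}$. Then $V(f)=1/2$, while $V_{Q_L}(f)=[1-2B/L]_+$ with $B$ binomial$(L,1/4)$. The error has order $L^{-1/2}$. If we add the condition $u([0,1/2])\le0$, the utility set stays nonempty, but (3.3) is infeasible with probability tending to $1/2$.

## 5 Optimality of the Rate

The next theorem allows the nodes and weights to depend in any way on the data in (2.1) and on random choices.

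**Theorem 5.1** *For every $d\ge2$ and $N\ge1$ there is a utility set with $M=d$ that has the following properties.*

1. *It satisfies (A1) and (A5) of HBM and has depth $1/(4d+4)$. After rescaling, it satisfies (S) and (B) with $\sigma\ge1/(4d+4)$ and $\rho=d+3$.*
2. *For every random $N$-point rule $Q$ there is a nonrandom decision problem with finite $\mathcal X$ such that*
$$\mathbb E\min\{1,|y_Q-y^*|\}\ge c\,N^{-\frac12-\frac1{d+1}}.$$

*In particular, $e(Q)\ge cN^{-r}$ for every $N$-point rule.*

We use $n$ intervals that carry the same grid of auxiliary values. A lottery can exploit the errors of all these intervals at once, but only with a common multiplier. We therefore need a lower bound on the *mean absolute* error over multipliers.

Let $m=n^d$ and $\mathcal J=\{1,\dots,n\}^d$. For $j\in\mathcal J$, let $z_j=\mathbf 1+j/n$, where $\mathbf 1=(1,\dots,1)$. In this section $\lambda\in\mathbb R^d$. Put $T(s)=[1-|s|]_+$ and

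$$\Pi:=\prod_{i=1}^d[3i,3i+1]\times[5,8d^2],\qquad\|y\|_*:=\frac1{\operatorname{vol}\Pi}\int_\Pi\Big|\sum_{j\in\mathcal J}y_jT\big(n(\tau-\lambda\cdot z_j)\big)\Big|\,d\lambda\,d\tau.$$

On $\Pi$ we have $9\le\lambda\cdot z_j\le7d^2$. Consequently, for $0\le k\le n$, replacing $\tau$ by $\tau+2k/n$ in the integrand keeps its support in $\tau$ inside $[5,8d^2]$ and does not change $\|y\|_*$. The following lemma is proved in Appendix D.

**Lemma 5.2** *There is $w\in[1,2]^{\mathcal J}$ such that $\|w-w'\|_*\ge c\sqrt{m/n}$ for every $w'\in\mathbb R^{\mathcal J}$ with at most $m/2$ nonzero coordinates.*

*Proof:* (Theorem 5.1) Let $n=\max\{n_0,\lceil(4N)^{1/(d+1)}\rceil\}$, where $n_0$ depends only on $d$ and is fixed in Step 5. Then $N\le nm/4$ and $n^{-(d+3)/2}\ge cN^{-r}$.

**Step 1: the utility set.** Partition $\Theta=[0,d+3]$ into

$$J_0=[0,1],\quad I_0=(1,2],\quad I_k=\big(2+\tfrac{k-1}n,\,2+\tfrac kn\big]\ \ (1\le k\le n),\quad J_i=(i+2,i+3]\ \ (1\le i\le d).$$

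Divide each $I_k$ with $k\ge1$ into $m$ equal cells indexed by $\mathcal J$. Let $\Gamma=4d^2$, $\delta=1/(3d+3)$, $G_1=0$ and $c_i=\Gamma/(d+1)$, and write $\mathbf c=(c_1,\dots,c_d)$. With $w$ from Lemma 5.2, define $g_2$ and $\varphi=(\varphi^1,\dots,\varphi^d)$ as follows.

| Region | $g_2(t)$ | $\varphi(t)$ |
|---|---|---|
| $J_0$ | $1$ | $0$ |
| $I_0$ | $\delta$ | $(t-1)\mathbf 1$ |
| cell $j$ of $I_k$ | $\delta w_j$ | $z_j$ |
| $J_i$, $i\ge1$ | $1$ | $\Gamma$ times the $i$th unit vector |

The set $I=\bigcup_{k=0}^nI_k$ has $G_2(I)\le1/(d+1)$. Let $\hat u=G_2/(4d+4)$ outside $J_0$, and spread the remaining mass uniformly on $J_0$. This mass lies in $[3/4,\,1-1/(4d+4)]$, and $\int\varphi^i\,d\hat u\le c_i/2$. This proves the first assertion, where the rescaling is division by $\Gamma$.

**Step 2: the true value.** Consider functions of the form

$$f=F-\lambda\cdot\varphi+\sum_{k=0}^n(\lambda\cdot\varphi-\tau_k)\mathbf 1_{I_k},\qquad0<\tau_0\le\dots\le\tau_n\le\Gamma\lambda_1\le\dots\le\Gamma\lambda_d\le F.\tag{5.1}$$

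Such an $f$ equals $F$ on $J_0$, $F-\tau_k$ on $I_k$, and $F-\Gamma\lambda_i$ on $J_i$. Hence $f/F\in\mathcal F$. We define $V(f)$ and $V_Q(f)$ by the same formulas as before. Both commute with increasing affine transformations of $f$.

Every measure $0\le u\le G_2$ on $I$ extends to a member of $\mathfrak U$ with $\int\varphi\,du=\mathbf c$. To see this, give $J_i$ the mass $1/(d+1)-\Gamma^{-1}\int_I\varphi^i\,du\in[0,1/(d+1)]$, and give $J_0$ the remaining mass, which lies in $[0,1]$. Integrating (5.1) and using $\lambda\ge0$, we obtain

$$V(f)=F-\lambda\cdot\mathbf c-\sum_{k=0}^n\int_{I_k}[\tau_k-\lambda\cdot\varphi]_+\,dG_2.\tag{5.2}$$

A *test function* is given by $(\lambda,\tau)\in\Pi$ and $s\in\{-1,0,1\}^n$ through

$$F=F_0:=\Gamma(3d+1)+2,\qquad\tau_0=3,\qquad\tau_k=\tau+\frac{2k+s_k}n\quad(1\le k\le n).$$

For a test function $f$, an index $0\le i\le d$ and $|\eta|\le2$, the function $f+\eta\mathbf 1_{J_i}$ is again of the form (5.1). If $i\ge1$, then $\lambda_i$ decreases by $\eta/\Gamma$. If $i=0$, then $F$ and all $\tau_k$ increase by $\eta$, and all coordinates of $\lambda$ increase by $\eta/\Gamma$.

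Every term of (5.2), taken with its sign, is concave in $\eta$. Let $S=\sum_i\lambda_i$. Along these paths $1\le\tau_0\le5$ and $8\le S\le C$, so the term with $k=0$ equals $-\delta\tau_0^2/(2S)$. Its second derivative in $\eta$ is

$$-\delta\,(\dot\tau_0S-\tau_0\dot S)^2/S^3,\qquad\text{where }(\dot\tau_0,\dot S)=(0,-1/\Gamma)\ \text{ or }\ (1,d/\Gamma).$$

This is at most $-\kappa_0$ for some $\kappa_0>0$ that depends only on $d$. For either choice of sign,

$$V(f)-2V(f\pm\mathbf 1_{J_i})+V(f\pm2\cdot\mathbf 1_{J_i})\le-\kappa_0.\tag{5.3}$$

Let $\mathcal T$ be the set of all $f+\eta\mathbf 1_{J_i}$ with $f$ a test function, $0\le i\le d$ and $\eta\in\{0,\pm1,\pm2\}$. Call a rule $Q$ *accurate* if $|V_Q-V|\le\epsilon_0:=\min\{1,\kappa_0/5\}$ on $\mathcal T$.

**Step 3: the value of an accurate rule.** Let $Q$ be accurate and let $f$ be a test function. Since $f$ and $\varphi$ are constant on $J_i$, the variables of (3.3) with nodes in $J_i$ can be merged into one variable $q(J_i)\in[A_i,B_i]$.

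Let $q$ be optimal. If $q(J_i)=A_i$, then $q$ remains optimal for $f+\eta\mathbf 1_{J_i}$ for all $\eta\ge0$. The optimal value is then affine in $\eta\ge0$, which contradicts (5.3) because $4\epsilon_0<\kappa_0$. The same argument with $\eta\le0$ excludes $q(J_i)=B_i$.

The bounds on these $d+1$ variables are therefore inactive, and deleting them does not change the optimal value. Once they are deleted, any values of the other variables can be completed to total mass one and moments $\mathbf c$. Indexing the nodes by $p$, we obtain as in (5.2)

$$V_Q(f)=F_0-\lambda\cdot\mathbf c+\sum_{k=0}^n\sum_{t_p\in I_k}\Big(a_p\big(\lambda\cdot\varphi(t_p)-\tau_k\big)-(b_p-a_p)\big[\tau_k-\lambda\cdot\varphi(t_p)\big]_+\Big).\tag{5.4}$$

**Step 4: the errors add up.** Fix $(\lambda,\tau)\in\Pi$, and let $E(s)=V_Q(f)-V(f)$. By (5.2) and (5.4), $E(s)=E_0+\sum_{k=1}^nE_k(s_k)$. Let $w'_{k,j}$ be $nm/\delta$ times the sum of $b_p-a_p$ over the nodes in cell $j$ of $I_k$. The second difference of $[x]_+$ with step $1/n$ is $T(nx)/n$, so

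$$E_k(1)-2E_k(0)+E_k(-1)=\frac\delta{n^2m}\sum_{j\in\mathcal J}(w_j-w'_{k,j})\,T\big(n(\tau+2k/n-\lambda\cdot z_j)\big).$$

The maximum of three numbers exceeds their mean by at least one sixth of their absolute second difference. Since $N\le nm/4$, at least $n/2$ of the intervals $I_1,\dots,I_n$ contain at most $m/2$ nodes. Lemma 5.2 now shows that every accurate rule satisfies

$$\frac1{\operatorname{vol}\Pi}\int_\Pi\Big(\max_sE(s)-3^{-n}\sum_sE(s)\Big)\ \ge\ \frac\delta{6n^2m}\sum_{k=1}^n\|w-w'_k\|_*\ \ge\ c\,n^{-\frac{d+3}2}\ \ge\ cN^{-r}.\tag{5.5}$$

**Step 5: a fixed decision problem.** In the supremum norm, the members of $\mathcal T$ depend on $(\lambda,\tau)$ with Lipschitz constant $C$, and replacing $s$ by $0$ moves them by at most $1/n$. Take $n_0=\lceil8/\epsilon_0\rceil$. Then $\mathcal T$ has an $(\epsilon_0/4)$-net $\mathcal T_0\subseteq\mathcal T$ with at most $C$ elements. The functional $V$ is 1-Lipschitz in this norm, and so is $V_Q$ when it is finite. Hence a rule whose error on $\mathcal T_0$ is at most $\epsilon_0/2$ is accurate.

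Suppose first that the random rule is accurate with probability less than $1/2$. Then some $f\in\mathcal T_0$ has error above $\epsilon_0/2$ with probability at least $c$. The problem whose only decision has the lottery $f/f(0)$ proves the theorem.

Suppose now that the rule is accurate with probability at least $1/2$. For a test function $f$, put $v=F_0-V(f)$. By (5.2), $1\le\lambda\cdot\mathbf c\le v\le F_0$. Define

$$\tilde f:=1-\frac{F_0-f}{F_0v}\in\mathcal F.$$

Then $V(\tilde f)=1-1/F_0$ for every test function, and $V_Q(\tilde f)-V(\tilde f)=E(s)/(F_0v)$.

For fixed $(\lambda,\tau)$, consider the problem with $\mathcal X=\{-1,0,1\}^n$ in which decision $s$ has the lottery $\tilde f$. These finitely many lotteries can be realized on a common finite set of scenarios. Let $Y$ be the error $|y_Q-y^*|$ of this problem, and let $Y_s$ be the error of the problem with $\mathcal X=\{s\}$. For an accurate rule all these errors are at most one. As all decisions have the same true value,

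$$\max_sE(s)\le F_0^2\,Y,\qquad-E(s)\le F_0^2\,Y_s.$$

By (5.5), the mean over $\Pi$ of $Y+3^{-n}\sum_sY_s$ is at least $cN^{-r}$ whenever $Q$ is accurate. Take the expectation over $Q$ on this event and interchange the two averages. For some fixed $(\lambda,\tau)$, one of these problems has $\mathbb E\min\{1,|y_Q-y^*|\}\ge cN^{-r}$. $\square$

## 6 Concluding Remarks

For each $d\ge2$, over utility sets of depth $1/(4d+4)$, the best worst-case error of an $N$-point rule has exact order $N^{-1/2-1/(d+1)}$. The same order is attainable for every nonempty set of the form (2.1), with a constant inversely proportional to its depth.

The lower bound concerns rules of the form (3.3) chosen before the decision problem is known. It does not cover other mixed-integer formulations, and regular auxiliary functions permit faster rates. We have not analyzed the time needed to construct the rules, or optimized the dependence on $d$ and $\gamma$. When the span has dimension two or less, Theorem 4.1 applies with $d=2$, but we do not claim that it is sharp.

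## A Known Results

The first lemma combines standard inequalities; see Boucheron et al. (2013).

**Lemma A.1** *Let $P_L$ be the empirical measure of $L$ independent draws $\zeta_j$ from a probability measure $P$ on $\Theta$. Let $\chi_0,\dots,\chi_p$, $p\ge1$, be measurable with $|\chi_i|\le1$. Let $\mathcal G$ be the convex hull of $\pm\chi_1,\dots,\pm\chi_p$ and the functions $\pm\chi_0\mathbf 1_{[\theta_1,s]}$, $s\in\Theta$. Suppose that $H$ is measurable, $H(t,0)=0$, and $H(t,\cdot)$ is $\rho$-Lipschitz. Then $Z:=\sup_{g\in\mathcal G}|\int H(t,g(t))\,d(P_L-P)|$ satisfies*

$$\mathbb EZ\le16\rho\sqrt{\ln(2p)/L},\qquad\Pr\{Z>\mathbb EZ+\epsilon\}\le e^{-L\epsilon^2/(2\rho^2)}.$$

*Proof:* Symmetrization and contraction give $\mathbb EZ\le(4\rho/L)\,\mathbb E\sup_{g}|\sum_j\varepsilon_jg(\zeta_j)|$, where the $\varepsilon_j$ are independent random signs. It suffices to take the supremum over the generators of $\mathcal G$. After the sample is sorted, Doob's $L^2$ inequality bounds the contribution of the indicators by $2\sqrt L$. The other $2p$ functions contribute at most $\sqrt{2L\ln(2p)}$. The sum is at most $4\sqrt{L\ln(2p)}$. Changing one draw changes $Z$ by at most $2\rho/L$, so the tail bound is the bounded differences inequality. $\square$

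**Theorem A.2 (Richter 1957)** *Given a finite positive measure on a measurable space and $k$ integrable real functions, there is a positive measure supported on at most $k$ points of the space that gives these functions the same integrals.*

**Theorem A.3 (Lovett and Meka 2015)** *Let $v_1,\dots,v_p\in\mathbb R^m$ and $\Delta_1,\dots,\Delta_p\ge0$ satisfy $\sum_ie^{-\Delta_i^2/16}\le m/16$. There is $y\in[-1,1]^m$ with at least $m/2$ coordinates in $\{-1,1\}$ and $|y\cdot v_i|\le\Delta_i|v_i|$ for all $i$.*

Lovett and Meka obtain coordinates arbitrarily close to $\pm1$. The form above follows by compactness.

**Theorem A.4 (Haussler 1995; Lemma 5.14 in Matoušek 1999)** *Suppose that a family of measurable sets cuts out at most $Ck^d$ subsets from every $k$-point set. For any probability measure and $\delta\in(0,1]$, a subfamily whose pairwise symmetric differences have measure greater than $\delta$ has at most $C'\delta^{-d}$ members, where $C'$ depends only on $C$ and $d$.*

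The usual statement is for uniform measures on finite sets. It extends to any probability measure by applying the law of large numbers to each finite subfamily.

**Theorem A.5 (Vitale 1991; Blaschke–Santaló, see Schneider 2014)** *Let $X$ be a bounded random vector in $\mathbb R^m$ with nonsingular second moment matrix, and let $X_1,\dots,X_m$ be independent copies. The convex body $\mathcal Y$ with support function $y\mapsto\mathbb E|X\cdot y|$ and its polar $\mathcal Y^\circ$ satisfy*

$$\operatorname{vol}\mathcal Y=\frac{2^m}{m!}\,\mathbb E|\det(X_1,\dots,X_m)|,\qquad\operatorname{vol}\mathcal Y\cdot\operatorname{vol}\mathcal Y^\circ\le\Big(\frac{2\pi e}m\Big)^m.$$

## B Proof of Proposition 2.1

Let $\nu_0=G_2-G_1$, and let $W$ be the set of measurable $w:\Theta\to[0,1]$ with $G_1+w\nu_0\in\mathfrak U$. By dominated convergence, $W$ is closed under countable convex combinations. Choose $w_1,w_2,\ldots\in W$ along which $\nu_0\{0<w<1\}$ tends to its supremum over $W$. Then $w_0=\sum_k2^{-k}w_k$ attains this supremum.

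Put $S=\{0<w_0<1\}$. For any $w\in W$, the function $(w+w_0)/2\in W$ lies strictly between $0$ and $1$ on $S\cup\{w\ne w_0\}$. By maximality, $w=w_0$ $\nu_0$-almost everywhere outside $S$. The first claim therefore holds with

$$G=G_1+w_0\mathbf 1_{\Theta\setminus S}\,\nu_0,\qquad\nu=\mathbf 1_S\,\nu_0.$$

Let $\Phi=(1,\varphi^1,\dots,\varphi^M)$ and $S_k=\{1/k\le w_0\le1-1/k\}$. The subspaces

$$\mathcal E_k=\Big\{\int_{S_k}v\Phi\,d\nu:\ v\text{ bounded and measurable}\Big\}\subseteq\mathbb R^{M+1}$$

increase with $k$, so they are constant from some $k\ge2$ on. The vector $\int(w_0-\frac12)\Phi\,d\nu$ is the limit of the corresponding integrals over the sets $S_j$. It thus belongs to $\mathcal E_k$, and equals $\int v\Phi\,d\nu$ for some bounded $v$ that vanishes outside $S_k$. Set

$$\eta=\frac1{2k(1+\|v\|_\infty)},\qquad\hat w=w_0+\eta\big(\tfrac12-w_0+v\big).$$

Then $\int\hat w\Phi\,d\nu=\int w_0\Phi\,d\nu$. On $S\setminus S_k$ we have $\hat w=(1-\eta)w_0+\eta/2$, and on $S_k$ we have $|\hat w-w_0|\le1/(2k)$. In both cases $\eta/2\le\hat w\le1-\eta/2$. The second claim holds with $\hat u=G+\hat w\nu$ and $\gamma=\eta/2$. $\square$

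## C Proof of Lemma 4.2

By homogeneity we may assume that $|\beta|=1$. Write $m=2^{dk_0}$ and $k_1=dk_0+1$.

**Step 1: nets.** We follow Matoušek (1996) and Siegel (2023). Let $I_\beta(j)=\mathbf 1\{\beta\cdot z_j>0\}$, and define on the unit sphere

$$\varrho(\beta,\beta')=|\beta-\beta'|+\frac1m\#\{j:I_\beta(j)\ne I_{\beta'}(j)\}.$$

The halfspaces $H_\beta=\{z:\beta\cdot z>0\}$ cut out at most $Ck^d$ subsets from $k$ points, because $k$ hyperplanes through the origin of $\mathbb R^{d+1}$ form at most $Ck^d$ faces. Let $P$ be the average of the empirical measure of the $z_j$ and the uniform probability measure on the sphere. The latter gives $H_\beta\triangle H_{\beta'}$ the measure $\angle(\beta,\beta')/\pi$, so $\varrho(\beta,\beta')\le2\pi P(H_\beta\triangle H_{\beta'})$. By Theorem A.4, for $0\le k\le k_1$ there is a $2^{-k}$-net $\mathcal N_k$ for $\varrho$ with at most $C2^{dk}$ elements. We treat the nets as disjoint index sets.

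For $b\in\mathcal N_k$ with $k\ge1$, choose a parent $b^-\in\mathcal N_{k-1}$ with $\varrho(b,b^-)\le2^{1-k}$, and put $D_b=I_b-I_{b^-}$. For $b\in\mathcal N_0$, put $D_b=I_b$. The support of $D_b$ has at most $2^{1-k}m=2^{k_1-k}$ elements, and on this support

$$|b\cdot z_j|\le2^{1-k}.\tag{C.1}$$

For $k\ge1$ this holds because zero lies between $b\cdot z_j$ and $b^-\cdot z_j$.

Given $\beta$, take $\beta_{k_1}\in\mathcal N_{k_1}$ within distance $2^{-k_1}<1/m$ of $\beta$, and let $\beta_{k-1}$ be the parent of $\beta_k$. Then

$$I_\beta=\sum_{k=0}^{k_1}D_{\beta_k},\qquad|\beta-\beta_k|\le2^{1-k}.\tag{C.2}$$

**Step 2: the coloring.** Let $b\in\mathcal N_k$ and $0\le l\le k_1-k$. List the support of $D_b$ in increasing order and cut it into consecutive runs of length $2^{k_1-k-l}$, the last of which may be shorter. There are at most $2^l$ runs. For each run and each of the $d+1$ coordinates, form the vector in $\mathbb R^m$ whose $j$th entry is that coordinate of $D_b(j)z_j$ on the run, and zero elsewhere. For $l=0$, also form the vector with entries $2^{k-1}(b\cdot z_j)D_b(j)$. We say that all these vectors have type $(k,l)$.

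Put $i=k-k_0$. There are at most $C_1m2^{di+l}$ vectors of type $(k,l)$, where $C_1$ depends only on $d$. Their entries are bounded by one, by (C.1), so their norms are at most

$$(2m\,2^{-k-l})^{1/2}=\sqrt2\,A\,2^{-(i+l)/2},\qquad A:=m^{\frac12-\frac1{2d}}.$$

For a constant $B>0$, let

$$s(i,l)=di+l+\tfrac12|i|+B.$$

Give each vector of type $(k,l)$ the threshold $\Delta\ge0$ defined by $e^{-\Delta^2/16}=4^{-[s(i,l)]_+}$. The sum of $e^{-\Delta^2/16}$ over all vectors is at most

$$C_1m\,2^{-B}\sum_{i\in\mathbb Z}2^{-|i|/2}\sum_{l\ge0}2^{-|s(i,l)|}\le24\,C_1m\,2^{-B}.$$

Fix $B$, depending only on $d$, so that this is at most $m/32$. Add the vector $(\mu_j)_j$ with threshold zero, which contributes $1\le m/32$.

Let $y$ be given by Theorem A.3. After a change of sign if necessary, at least $m/4$ of its coordinates equal $-1$. Moreover $\sum_jy_j\mu_j=0$, and each vector $v$ of type $(k,l)$ satisfies

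$$|y\cdot v|\le CA\,[s(i,l)]_+^{1/2}\,2^{-(i+l)/2}.\tag{C.3}$$

**Step 3: proof of (4.2).** The indices $j\le J$ form an initial segment of the support of each $D_{\beta_k}$. By the binary expansion of its length, this segment is a disjoint union of runs, with at most one run for each $l$. By (C.2) and (C.3), the left side of (4.2) is at most

$$CA\sum_{i\in\mathbb Z}\sum_{l\ge0}[s(i,l)]_+^{1/2}\,2^{-(i+l)/2}.$$

The part with $i\ge0$ converges, since there $s(i,l)\le(d+1)(i+l)+B$. For $i<0$, the assumption $d\ge2$ gives

$$i+l=s(i,l)-B+(d-\tfrac32)|i|\ge s(i,l)-B+\tfrac12|i|.$$

As $s(i,l)$ increases with $l$ in unit steps, the sum over $l$ is at most $C2^{-|i|/4}$. The double sum is therefore at most $C$.

**Step 4: proof of (4.1).** By (C.2),

$$\sum_jy_j[\beta\cdot z_j]_+=\sum_{k=0}^{k_1}\Big(\sum_jy_j(\beta_k\cdot z_j)D_{\beta_k}(j)+(\beta-\beta_k)\cdot\sum_jy_jz_jD_{\beta_k}(j)\Big).$$

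The $k$th term is a combination of $d+2$ inner products of $y$ with vectors of type $(k,0)$, and its coefficients are bounded by $2^{1-k}$. By (C.3), the absolute value of the sum is at most

$$CA\,2^{-k_0}\sum_{i\in\mathbb Z}[s(i,0)]_+^{1/2}\,2^{-3i/2}.$$

The terms with $i\le-B$ vanish, so the series is at most $C$. Finally, $A2^{-k_0}=m^{\frac12-\frac3{2d}}$. $\square$

## D Proof of Lemma 5.2

Let $(\lambda,\tau)$ be uniform on $\Pi$, and let $X\in\mathbb R^{\mathcal J}$ have the coordinates

$$T\big(n(\tau-\lambda\cdot z_j)\big)=T\big(n(\tau-\lambda\cdot\mathbf 1)-\lambda\cdot j\big).$$

Then $\|y\|_*=\mathbb E|X\cdot y|$. Since $\lambda_1\ge3$, for given $j_2,\dots,j_d$ at most one value of $j_1$ gives a nonzero coordinate. Hence $|X|\le R:=\sqrt{m/n}$.

**Step 1: second moments.** The integral in $\tau$ can be extended to the whole line. By Plancherel's identity,

$$\mathbb E(X\cdot y)^2=\frac1{(8d^2-5)n}\int_{\mathbb R}\Big(\frac{\sin\pi\omega}{\pi\omega}\Big)^4\int_{\prod_i[3i,3i+1]}\Big|\sum_jy_je^{-2\pi\mathrm i\omega\lambda\cdot j}\Big|^2d\lambda\,d\omega.$$

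For $\omega\in[1,2]$, the point $\omega\lambda$ ranges over a cube of side at least one. By Parseval's identity, the inner integral is then at least $2^{-d}|y|^2$. So all eigenvalues of $\Sigma:=\mathbb EXX^{\mathsf T}$ are at least $c/n$.

**Step 2: the volume of the unit ball.** Let $D$ be the determinant of $m$ independent copies of $X$. Expanding the determinant gives $\mathbb ED^2=m!\det\Sigma$, and Hadamard's inequality gives $|D|\le R^m$. Thus $\mathbb E|D|\ge m!\,(c/(nR))^m$. The ball $\mathcal B=\{y:\|y\|_*\le1\}$ is the polar body in Theorem A.5. Since $nR/m=1/R$, that theorem gives

$$\operatorname{vol}\mathcal B\le(C_2/R)^m,$$

with $C_2$ depending only on $d$.

**Step 3: distance from sparse vectors.** Fix $\epsilon\in(0,1]$ and $S\subseteq\mathcal J$ with $|S|\le m/2$. Let $\mathcal K_S=\epsilon R\mathcal B\cap\mathbb R^S$, and let $\mathcal P_S$ be the projection of $\epsilon R\mathcal B$ onto the coordinates outside $S$. Volumes are taken in the respective coordinate subspaces.

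If $y$ is uniform on $[-\epsilon/2,\epsilon/2]^S$, the Cauchy–Schwarz inequality gives $\mathbb E\|y\|_*\le\epsilon R/2$. By Markov's inequality, $\operatorname{vol}\mathcal K_S\ge\epsilon^{|S|}/2$. Each fiber of $2\epsilon R\mathcal B$ over a point of $\mathcal P_S$ contains a translate of $\mathcal K_S$. Fubini's theorem therefore gives

$$\operatorname{vol}\mathcal P_S\le2\,\epsilon^{-|S|}(2C_2\epsilon)^m\le2\,(2C_2\sqrt\epsilon)^m.$$

If $w\in[1,2]^{\mathcal J}$ is within $\|\cdot\|_*$-distance $\epsilon R$ of $\mathbb R^S$, then its projection lies in $\mathcal P_S$. The set of such $w$ has volume at most $\operatorname{vol}\mathcal P_S$. The union over the at most $2^m$ sets $S$ has volume at most $2(4C_2\sqrt\epsilon)^m$. This is less than one for some $\epsilon$ that depends only on $d$. Any $w\in[1,2]^{\mathcal J}$ outside the union has the required property. $\square$
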